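# Abstraction-Free Safe-visor Architecture for Stochastic Systems and a Sharp Threshold for Its Simulation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Safe-visor architecture lets an unverified controller drive a stochastic plant for $H$ steps. A supervisor, backed by a safety advisor, must keep the probability of violating a finite-automaton specification at most $\eta$. We show that the history-based supervisors of Zhong, Lavaei, Cao, Zamani and Caccamo can miss this bound, and we replace them by a randomized supervisor that needs only a simulator of the plant. If the advisor alone violates the specification with probability at most $(1-\varepsilon/2)\eta$, the bound $\eta$ holds for every controller. In expectation and averaged over the run, the supervisor uses $O(1/(\varepsilon^2\eta))$ rollouts per step, whatever the dimension and the horizon. It hands control permanently to the advisor with probability at most $p^*/((1-\varepsilon)\eta)$. Here $p^*$ is the largest risk that a switch from controller to advisor can produce; for an optimal advisor it is the controller's own violation probability $p$. The ratio $p/\eta$ is a sharp threshold for supervisors that know the plant only through simulation from states they have seen. For small $\eta$ and large $H$, a fixed intervention probability in $(p/\eta,1)$ costs $\Theta(H^2/\eta)$ simulated transitions in the worst case, while one below $p/\eta$ costs $\Omega(H^3/\eta)$. The latter order is attained above $p/(2\eta)$.

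## 1. Introduction

**Motivations.** Learned and third-party controllers are often too complex to verify, so their safety has to be enforced at runtime. In the Safe-visor architecture [1, 2], a supervisor inspects each proposed input and may call on a safety advisor instead. The main results of [1], Theorems 3.15 and 3.17 there, assert that this keeps the violation probability at most $\eta$ for general Markov decision processes (gMDPs) and specifications given by deterministic finite automata (DFAs).

The supervisors of [1] consult a finite abstraction whose size is exponential in the dimension of the (reduced) model. They come with no bound on how often a good controller is rejected. We also find that their safety guarantee fails as stated. We therefore ask how rarely a sound supervisor can intervene, and at what cost, when it has a simulator in place of an abstraction.

**Related Works.** Runtime switching goes back to the Simplex architecture [4] and to shields [5]. The Safe-visor was extended to stochastic games in [3]. For known finite MDPs, Heck et al. [6] observe that local threshold rules need not be safe. They also prove that a safe shield cannot in general admit all safe policies, and they construct safe shields with weaker permissiveness properties. The shields of [7, 8] are sound and nearly optimal. They require a finite model or abstraction, and an agent that allocates a risk budget among successor states.

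The closest work without abstractions is statistical model predictive shielding [9], which tests inputs through rollouts of a backup controller. That method and later backup-based filters [10, 11] certify each decision separately. A union bound over the mission then calls for a tolerance of $\eta/H$ per step. Certifying this takes order $H/\eta$ independent rollouts per step, and it excludes states from which the backup has risk comparable to $\eta$. The restrictiveness guarantee of [12] also concerns a single decision.

We borrow several tools. Our test is a Bernoulli race, or two-coin algorithm [13, 14], and its coins come from random walks, as in Bernoulli factories [15, 16]. Tracking risk by a martingale appears in [17], and intervening on the advantage over a backup policy in [18]. Our lower bounds use the local-access model [19], Doob's $h$-transform, and the usual change of measure for adaptive sampling [20].

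**Contributions.** We go beyond these results in three directions.

(i) We give a three-state counterexample to [1, Theorems 3.15 and 3.17] (Proposition 3.2). We then prove both conclusions for a new supervisor. It requires a simulator and an advisor with risk at most $(1-\varepsilon/2)\eta$, but no abstraction, approximate probabilistic relation, or regularity of the dynamics.

(ii) The same supervisor intervenes with probability at most $p^*/((1-\varepsilon)\eta)$. Its expected number of rollouts per step, averaged over the run, is bounded independently of the dimension and of $H$ (Theorem 3.5).

(iii) Among supervisors with local access to a simulator, the order of this cost in $H$ and $\eta$ is optimal, and so is the leading constant $1$ in the intervention bound. Any fixed improvement of that constant multiplies the worst-case cost by at least order $H$ (Theorem 3.9).

**Organization.** Section 2 states the problem. Section 3 presents the supervisor and the main theorems, Section 4 works out two examples, and Section 5 concludes. The theorems are proved in the appendices.

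## 2. Problem Formulation

### 2.1. Notations

All spaces, maps and kernels are Borel. We write $z_+=\max\{z,0\}$, $a\wedge b=\min\{a,b\}$, and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$. The horizon is $H\ge1$ and the tolerance is $\eta\in(0,1)$.

### 2.2. General Markov Decision Processes

**Definition 2.1** (gMDP). A gMDP $\mathfrak D=(X,U,x_0,T,Y,h)$ consists of state, input and output sets $X,U,Y$, an initial state $x_0$, a transition kernel $T(\cdot\mid x,u)$, and an output map $h:X\to Y$. A *simulator call* draws one independent sample from $T(\cdot\mid x,u)$.

The *unverified controller* proposes an input $u_k$ at each time $k<H$. It may randomize and use the whole history of states and proposals. The supervisor learns only the proposals made along the actual run.

**Example 1** (Running example). Let $X=\{0,1,2\}$, $U=\{0,1\}$, $x_0=0$, $h(x)=x$, and $\beta\in(0,\eta]$. At state $0$, input $0$ keeps the state, while input $1$ leads to state $1$ with probability $\beta$ and otherwise keeps the state. States $1$ and $2$ lead to $2$ under both inputs. Output $2$ must not occur up to time $H$. The controller always proposes $1$.

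### 2.3. Deterministic Finite Automata

Let $\mathcal A=(Q,q_{\rm in},\Pi,\mathsf t,F)$ be a DFA with transition map $\mathsf t$ and accepting set $F$, and let $L:Y\to\Pi$ be a labelling.

**Definition 2.2** (Extended state). Put $q_0=\mathsf t(q_{\rm in},L(h(x_0)))$ and $q_{k+1}=\mathsf t(q_k,L(h(x_{k+1})))$. The extended state is $s_k=(k,x_k,q_k)$, and $\bar T(\cdot\mid s,u)$ is its transition kernel.

### 2.4. Problem Formulation

Two problems are posed in [1]. In *robust satisfaction*, $\mathcal A$ accepts the good prefixes, and we set $\mathsf{Viol}=\{q_H\notin F\}$. In *worst-case violation*, it accepts the bad prefixes, and we set $\mathsf{Viol}=\{q_H\in F\}$. The supervisor *intervenes* if at some time the applied input differs from the proposal.

**Problem 2.3.** Design a supervisor such that $\mathbb P(\mathsf{Viol})\le\eta$ for every unverified controller, with a small probability of intervention and few simulator calls.

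## 3. Design of Safe-visor Architecture

### 3.1. Safety Advisor

**Definition 3.1** (Safety advisor). A safety advisor is a control strategy that can be started at any extended state $s$. Its *risk* $V(s)$ is the resulting probability of $\mathsf{Viol}$. A *rollout* from $s$ simulates the advisor until time $H$ and returns the indicator of $\mathsf{Viol}$, a Bernoulli variable with mean $V(s)$. The advisor is *$\kappa$-optimal* if, from every $s$, every strategy has violation probability at least $V(s)-\kappa$. It is *optimal* if this holds with $\kappa=0$.

The advisor of [1] is one choice, with its abstract state initialized when it takes over. Our supervisor never computes $V$.

An *instance* consists of a gMDP, a specification, an advisor and a controller. In the *free run*, all proposals are applied. For this run, write $V_k=V(s_k)$ and define
$$
p=\mathbb E V_H,\qquad p^*=\sup_\nu\ \mathbb E V_\nu .
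$$
The supremum is over randomized stopping times $\nu\le H$, which may see the current proposal. Thus $p$ is the controller's own violation probability, and $p^*$ is the largest risk caused by switching to the advisor at some moment.

For a $\kappa$-optimal advisor, the conditional probability of $\mathsf{Viol}$ at time $\nu$ in the free run is at least $V_\nu-\kappa$. Hence
$$
p\le p^*\le p+\kappa. \tag{3.1}
$$

### 3.2. History-based Supervisors

The supervisors of [1, Definitions 3.14 and 3.16] accept a proposal if it preserves the relation with the abstraction and an estimate $\mathcal E_{pv}(k)$ is at most $\eta$. For an exact abstraction, the estimates for robust satisfaction and worst-case violation reduce to
$$
C_kR_k\qquad\text{and}\qquad 1-C_k(1-R_k),
$$
respectively. Here $C_k$ is the product, along the history, of the one-step probabilities of not entering $F$. The number $R_k$ is the risk of applying the proposal and then following the advisor.

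**Proposition 3.2.** In Example 1, let the plant be its own abstraction, with the identity relation, common noise, and both precision parameters zero. The advisor of [1] then has risk $0$ at $s_0$, but under either supervisor of [1],
$$
\mathbb P(\mathsf{Viol})=1-(1-\beta)^{H-1}.
$$
This exceeds $\eta$ when $\beta=\eta$ and $H\ge3$, and it tends to $1$ as $H\to\infty$.

*Proof.* For worst-case violation, use the DFA that accepts once it reads $2$. For robust satisfaction, use the DFA that accepts once the first $H+1$ letters have all differed from $2$.

Suppose $x_0=\dots=x_k=0$. The only abstract input that preserves the relation under proposal $1$ is $1$. Input $0$ gives risk zero at state $0$, so $R_k\le\beta$. The first estimate is therefore at most $\beta$. In the second, $C_k=1$ because state $2$ cannot be reached from $0$ in one step, so it is also at most $\beta$.

Every proposal at state $0$ is thus accepted. A violation occurs exactly when state $0$ is left in one of the first $H-1$ transitions. ∎

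The proof in [1] uses $\mathcal E_{pv}(k)\le\eta$ along all histories, whereas the supervisor ensures it only when it accepts. The example also applies to [3, Theorem 3.8], with a single adversary input. The underlying effect, accumulation of locally acceptable risks, is the one described for threshold shields in [6].

### 3.3. Design of Supervisor

Fix $\varepsilon\in(0,1/2]$ and set
$$
t=\frac\varepsilon4,\qquad \theta=(1-2t)\eta,\qquad J=\Big\lceil\frac1t\Big\rceil,\qquad K=1+\Big\lceil\frac{\ln(H+1)}t\Big\rceil. \tag{3.2}
$$

**Definition 3.3** (Trials). A *tick* at $s$ equals $-1$ with probability $\theta/(1+\theta)$, and otherwise equals the result of a fresh rollout from $s$.

An *up-trial* at $s$ adds independent ticks to a counter that starts at $0$. After each tick, it stops with failure if the counter is at most $0$, and with success if the counter equals $K$. A *down-trial* is defined in the same way, with negated ticks and with $J$ in place of $K$.

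**Definition 3.4** (Race supervisor). Given $s_k$ and the proposal $u_k$, repeat independent rounds until a verdict is reached. Each round performs one of the following operations, chosen uniformly at random.

- (a) Draw a fresh $s'\sim\bar T(\cdot\mid s_k,u_k)$ and run an up-trial at $s'$. On success, *reject*.
- (b) Run a down-trial at $s_k$. On success, *accept*.
- (c) With probability $t\eta/(1+\theta)$, *accept*.

An accepted proposal is applied. At the first rejection, the supervisor *hands over*: the advisor is started at $s_k$ and keeps control until time $H$.

**Theorem 3.5.** For every instance of either problem in Section 2.4, the race supervisor has the following properties.

(i) $\mathbb P(\mathsf{Viol})\le\eta+\big(V(s_0)-(1-\varepsilon/2)\eta\big)_+$. In particular,
$$
\mathbb P(\mathsf{Viol})\le\eta\qquad\text{whenever }V(s_0)\le(1-\varepsilon/2)\eta .
$$

(ii) The probability of a hand-over is at most
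$$
\frac{p^*}{(1-\varepsilon)\eta}.
$$
For a $\kappa$-optimal advisor, it is at most $(p+\kappa)/((1-\varepsilon)\eta)$.

(iii) Over the whole run, the expected number of rollouts is at most $352H/(\varepsilon^2\eta)$, and the expected number of simulator calls is at most $352H^2/(\varepsilon^2\eta)$.

The proof is in Appendix A. The idea is that the odds of rejection are approximately
$$
\frac{\mathbb E\,(V(s')-\eta)_+}{\eta-V(s_k)} .
$$
The numerator is the amount by which acceptance overshoots $\eta$. The denominator is the amount saved by handing over now. At these odds the two effects cancel in expectation, so no union bound over time is needed. Successors with risk well below $\eta$ are charged almost nothing, and their up-trials end quickly.

**Remark 3.6** (Temporary overrides). Any rule that switches back and forth between a controller and an advisor is itself an unverified controller. This includes the entire architecture of [1]. Placing the race supervisor behind such a rule keeps its temporary overrides until a hand-over, and Theorem 3.5 applies with $p^*$ computed for the combined rule.

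**Remark 3.7** (Partial observation). Appendix A uses only three facts: successors follow $\bar T$; handing over or ending at $s$ gives conditional violation probability $V(s)$; and a rollout is a Bernoulli variable with mean $V(s)$. These also hold when $s_k$ consists of $k$ and the conditional law of $(x_k,q_k)$ given the measurements and inputs. Theorem 3.5 therefore covers partially observed plants, left open in [1], under two conditions. That law must be exactly computable and available for sampling, as in finite POMDPs. The controller and advisor must see only the supervisor's measurements.

### 3.4. Simulation Cost of Supervisors

We now compare the race supervisor with a much larger class.

**Definition 3.8** (Simulation-based supervisor). A simulation-based supervisor knows $H$, $\eta$, $U$ and the specification, and it can run the advisor. It observes the actual states, their outputs and the proposals. It may call the simulator, with any input, at any actual or simulated state it has seen, and it observes the successor and its output. It has no other knowledge of the plant. It may randomize, use unlimited memory and computation, and apply any input at any time.

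For $\lambda,r\in(0,1)$, it is *$(\lambda,r)$-admissible* if

- $\mathbb P(\mathsf{Viol})\le\eta$ on every instance with $V(s_0)\le\lambda\eta$, and
- it intervenes with probability at most $r$ on every instance with an optimal advisor and $p\le\lambda\eta$.

Its *cost* is the supremum of its expected number of simulator calls over instances with $V(s_0)\le\lambda\eta$. Let $N_{\lambda,r}(H,\eta)$ be the infimum of the costs of admissible supervisors, or $\infty$ if there are none.

**Theorem 3.9.** Fix $\lambda,r\in(0,1)$ with $r\ne\lambda$. There are positive constants $c,C,H_0$, depending only on $\lambda$ and $r$, such that the following hold for all $H\ge H_0$ and $\eta\le(1-r)/4$.

(i) If $r>\lambda$, then $cH^2/\eta\le N_{\lambda,r}(H,\eta)\le CH^2/\eta$.

(ii) If $r<\lambda$, then $N_{\lambda,r}(H,\eta)\ge cH^3/\eta$. If also $r>\lambda/2$, then $N_{\lambda,r}(H,\eta)\le CH^3/\eta$.

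The proof is in Appendix B. Intervention probabilities above $p/\eta$ can be achieved by watching the level of the risk. To go lower, a supervisor must tell random fluctuation of the risk from a drift of order $\eta/H$ per step, which takes about $H$ times as many samples.

## 4. Case Studies

Both cases are evaluated analytically, using the functions $f$ and $g$ of Lemma A.1.

### 4.1. Running Example

Let the advisor apply input $0$. At state $0$ and time $k\le H-2$, the race accepts with probability $a=g(0)/(g(0)+\beta f(1))$. Here $g(0)=(1-\varepsilon/4)\eta$ and $f(1)+g(0)\ge1$. Hence
$$
\mathbb P(\mathsf{Viol})=\sum_{k=0}^{H-2}a^{k+1}(1-\beta)^k\beta\le\frac{g(0)}{f(1)+g(0)}<\eta .
$$
Take $\eta=10^{-3}$ and $H=21000$, the tolerance and horizon of the DC motor study in [1], and let $\beta=\eta$. The history-based supervisors then give a violation probability above $1-10^{-9}$, and the race supervisor gives one below $10^{-3}$.

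### 4.2. Unavoidable Background Risk

Suppose the only hazard is a fault at the last transition, with probability $\eta/2$ under every input. Then $V_k=\eta/2$ for $k<H$. For $H\ge3$, a rule demanding backup risk at most $\eta/H$ rejects every proposal.

By (A.1) and (A.2), $f(\eta/2)\le t\eta/(2H)$ and $g(\eta/2)\ge\eta/4$. The race supervisor therefore accepts all of the first $H-1$ proposals with probability at least $1-\varepsilon/2$.

## 5. Conclusion

Given a simulator and an advisor with a safety margin, the guarantee sought in [1] can be enforced without an abstraction, with an average number of rollouts per step that does not grow with the horizon. The ratio $p/\eta$ is the limit of the worst-case intervention probability at that cost.

Our cost bound holds in expectation over a run and is not a per-step deadline. For low-dimensional plants with long horizons, table-based shields may be faster. We have not determined the optimal dependence on $\varepsilon$ or the cost at $r=\lambda$.

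## Appendix A. Proof of Theorem 3.5

We use the parameters (3.2), so $t\le1/8$. Put $\theta'=(1-t)\theta$.

**Lemma A.1.** For $v\in[0,1]$, let $\rho=v/\theta$, $Z_m=\sum_{i=0}^{m-1}\rho^i$, and
$$
f(v)=\frac{\theta\rho^K}{Z_K},\qquad g(v)=\frac{\theta}{Z_J}+t\eta .
$$
At a state of risk $v$, an up-trial succeeds with probability $f(v)/(1+\theta)$, and a down-trial with probability $(g(v)-t\eta)/(1+\theta)$. Moreover,
$$
(v-\theta)_+\le f(v)\le(v-\theta')_++\frac tH\,v, \tag{A.1}
$$
$$
(\theta-v)_++t\eta\le g(v)\le(\theta-v)_++2t\eta. \tag{A.2}
$$
A down-trial uses at most $J$ ticks in expectation. The expected number $w(v)$ of ticks of an up-trial satisfies
$$
w(v)\le\frac2t+\frac{7H}{t^2\eta}\,f(v). \tag{A.3}
$$

*Proof.* A tick is $+1$ with probability $v/(1+\theta)$ and $-1$ with probability $\theta/(1+\theta)$. By the gambler's ruin formula, a counter at $1$ reaches its barrier before $0$ with probability $\rho^{K-1}/Z_K$ in an up-trial and $1/Z_J$ in a down-trial. This gives the success probabilities.

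We use the identity
$$
\theta\rho^m/Z_m-\theta/Z_m=v-\theta .
$$
It implies $f(v)\ge(v-\theta)_+$ and shows that $f(v)-v$ is nonincreasing. It also gives
$$
\theta/Z_J-(\theta-v)_+=\theta\min\{1,\rho^J\}/Z_J\in[0,\theta/J],
$$
which proves (A.2).

The ratio $f(v)/v=1/\sum_{i<K}\rho^{-i}$ is nondecreasing. Since $(1-t)^{K-1}\le1/(H+1)$,
$$
\frac{f(\theta')}{\theta'}=\frac{t(1-t)^{K-1}}{1-(1-t)^K}\le\frac tH .
$$
Thus $f(v)\le tv/H$ for $v\le\theta'$, and $f(v)\le v-\theta'+t\theta'/H$ for $v\ge\theta'$. This proves (A.1).

Let $n_j$ be the expected number of ticks drawn while the counter equals $j$. Then $n_0=1$, and $n_j=0$ at the barrier. For $j\ge0$ below the barrier, the net number of crossings from $j$ to $j+1$ is $1$ on success and $0$ on failure. Taking expectations gives $vn_j-\theta n_{j+1}=f(v)$ for an up-trial and $\theta n_j-vn_{j+1}=\theta/Z_J$ for a down-trial. The respective solutions are
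$$
n_j=\rho^jZ_{K-j}/Z_K\le1\qquad\text{and}\qquad n_j=Z_{J-j}/Z_J\le1 .
$$
So a down-trial uses at most $J$ ticks in expectation, and $w(v)\le K$.

If $\rho\le1-t/2$, then $w(v)\le\sum_j\rho^j\le2/t$. Otherwise, put $y=\frac14+\ln(H+1)$, so that $tK\le y$. We have $\theta\ge3\eta/4$ and $1-t/2\ge e^{-8t/15}$. Since $f$ is nondecreasing,
$$
f(v)\ge\frac{\theta t}2\Big(1-\frac t2\Big)^K\ge\frac{3\eta t}8e^{-8y/15}.
$$
Using $y\le e^{7y/15}$ and $e^y\le2e^{1/4}H$, we obtain
$$
\frac{K}{f(v)}\le\frac{8e^y}{3t^2\eta}\le\frac{7H}{t^2\eta}.
$$
This proves (A.3). ∎

**Proof of Theorem 3.5.** Perform the race at every step of the free run, with fresh randomness and without acting on its verdict. Let $\tau$ be the time of the first rejection, with $\tau=H$ if there is none. The supervised run agrees with the free run up to time $\tau$, so its violation probability is $\mathbb EV_\tau$.

Let $\mathcal F_k$ be generated by $s_0,u_0,\dots,s_k,u_k$ and the verdicts before time $k$. Put
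$$
g_k=g(V_k),\qquad c_k=\mathbb E[f(V_{k+1})\mid\mathcal F_k].
$$
By Lemma A.1, a round accepts with probability $g_k/(3(1+\theta))>0$ and rejects with probability $c_k/(3(1+\theta))$. The race therefore ends almost surely and accepts with probability $a_k=g_k/(g_k+c_k)$. In particular,
$$
a_kc_k=(1-a_k)g_k. \tag{A.4}
$$
Given $\mathcal F_k$, the verdict is independent of $s_{k+1}$.

*(i)* Let $\Phi(v)=\eta+(v-\theta)_+=\max\{v,\theta\}+2t\eta$. By (A.1) and (A.2), $v+g(v)\le\Phi(v)\le\eta+f(v)$. With (A.4), this gives
$$
\begin{aligned}
a_k\mathbb E[\Phi(V_{k+1})\mid\mathcal F_k]+(1-a_k)V_k
&\le a_k(\eta+c_k)+(1-a_k)V_k\\
&=a_k\eta+(1-a_k)(V_k+g_k)\le\Phi(V_k).
\end{aligned}
$$
Hence $\Phi(V_k)\mathbf 1_{\{k\le\tau\}}+V_\tau\mathbf 1_{\{k>\tau\}}$ is a supermartingale. Its value at $k=H$ is at least $V_\tau$, so $\mathbb EV_\tau\le\Phi(V_0)$.

*(ii)* If $V_0\ge\theta'$, then $p^*\ge\theta'\ge(1-\varepsilon)\eta$ and the claim is trivial. Otherwise, let $\sigma$ be the first $k$ with $V_k\ge\theta'$, or $\infty$ if there is none, and let $\nu=\sigma\wedge\tau$. The event $\{\tau<H\}$ lies in the union of the disjoint events
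$$
A=\{\tau<\sigma\wedge H\},\qquad B=\{\sigma\le\tau\}.
$$
Multiply (A.4) by the indicator of $\{k\le\tau,\ k<\sigma\}\in\mathcal F_k$, take expectations, and sum over $k<H$. This yields
$$
\mathbb E\sum_{k<\nu}f(V_{k+1})=\mathbb E[g(V_\nu);A].
$$
By (A.2), the right side is at least $\mathbb E[\theta'-V_\nu;A]$. On the left, $V_{k+1}\ge\theta'$ is possible only when $k+1=\sigma=\nu$. By (A.1) and $\mathbb EV_k\le p^*$, the left side is thus at most $\mathbb E[V_\nu-\theta';B]+tp^*$. Therefore
$$
\theta'\,\mathbb P(A\cup B)\le\mathbb EV_\nu+tp^*\le(1+t)p^* .
$$
Finally, $\theta'/(1+t)\ge(1-t)^2(1-2t)\eta\ge(1-\varepsilon)\eta$. The statement for $\kappa$-optimal advisors follows from (3.1).

*(iii)* Condition on $\mathcal F_k$. The race has $3(1+\theta)/(g_k+c_k)$ rounds in expectation. One round uses at most $(J+\mathbb E[w(V_{k+1})\mid\mathcal F_k])/3$ ticks in expectation. By Wald's identity, (A.3), $J\le2/t$ and $g_k\ge t\eta$, the expected number of ticks at time $k$ is at most
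$$
\frac{2}{g_k+c_k}\Big(\frac4t+\frac{7H}{t^2\eta}c_k\Big)\le\frac8{t^2\eta}+\frac{14H}{t^2\eta}(1-a_k).
$$
Since $\sum_{k<H}\mathbb E[1-a_k;k\le\tau]=\mathbb P(\tau<H)\le1$, the expected total is at most $22H/(t^2\eta)=352H/(\varepsilon^2\eta)$.

Each tick uses at most one rollout. Charge the draw of $s'$ to the first tick of its up-trial. Each tick then accounts for at most $H$ simulator calls. ∎

## Appendix B. Proof of Theorem 3.9

### B.1. Upper bounds

For $r>\lambda$, apply Theorem 3.5 with $\varepsilon=\min\{1/2,1-\lambda/r\}$. Then $\lambda\le1-\varepsilon/2$ and $\lambda/(1-\varepsilon)\le r$, as required.

For $r>\lambda/2$, we use a different supervisor, which compares estimated advantages with a random budget. Fix $\delta\in(0,(1-\lambda)/2)$, and put $b=(1-2\delta)\eta$ and $m=\lceil2H/(\delta^2\eta)\rceil$.

Before the run, average $m$ rollouts from $s_0$ and let $\tilde v$ be the minimum of this average and $\lambda\eta$. Draw $B$ uniformly from $[0,2(b-\tilde v)]$. When $V_0\le\lambda\eta$,
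$$
\mathbb E|\tilde v-V_0|\le\sqrt{\eta/m}\le\delta\eta,\qquad\text{so}\qquad V_0+\mathbb EB\le(1-\delta)\eta .
$$
At time $k$, let $\hat D_k$ be the average of $m$ rollouts, each from a fresh successor of $(s_k,u_k)$, minus the average of $m$ rollouts from $s_k$. Write $R_k=\mathbb E[V_{k+1}\mid s_k,u_k]$. The conditional mean of $\hat D_k$ is $D_k=R_k-V_k$, and its conditional variance is at most $(R_k+V_k)/m$.

Hand over at the first time $\tau$ with $\sum_{k\le\tau}\hat D_k>B$, and set $\tau=H$ if there is none. This costs at most $(2H+1)mH=O(H^3/(\delta^2\eta))$ calls.

*Safety.* Let $W=\max_{j\le H}\mathbb EV_{\tau\wedge j}$, and let $a_k$ be the conditional acceptance probability just before $\hat D_k$ is sampled. We have
$$
\mathbb EV_{\tau\wedge j}=V_0+\mathbb E\sum_{k<\tau\wedge j}D_k,\qquad \sum_{k<\tau\wedge j}\hat D_k\le B .
$$
Bound the conditional covariance of $\hat D_k$ and the acceptance indicator by the product of their standard deviations, and then apply the Cauchy–Schwarz inequality:
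$$
\begin{aligned}
\mathbb E\sum_{k<\tau\wedge j}(D_k-\hat D_k)
&\le\sum_{k<H}\mathbb E\Big[\sqrt{a_k(1-a_k)(R_k+V_k)/m}\,;\,k\le\tau\Big]\\
&\le\Big(\frac1m\sum_{k<H}\mathbb E[R_k+V_k;k<\tau]\Big)^{1/2}\mathbb P(\tau<H)^{1/2}\\
&\le\sqrt{2HW/m}\le\delta\sqrt{\eta W}.
\end{aligned}
$$
The last line uses $\mathbb E[R_k;k<\tau]=\mathbb E[V_{k+1};k<\tau]\le W$ and $\mathbb E[V_k;k<\tau]\le W$. Thus $W\le(1-\delta)\eta+\delta(\eta+W)/2$, which gives $\mathbb EV_\tau\le W\le\eta$.

*Intervention.* Suppose the advisor is optimal and $p\le\lambda\eta$. Compute $\hat D_k$ at every step of the free run. Then $D_k\ge0$, $\mathbb E\sum_kD_k=p-V_0$, and $\mathbb EV_k\le p$. By Doob's $L^2$ inequality, $S=\max_j|\sum_{k\le j}(\hat D_k-D_k)|$ satisfies
$$
\mathbb ES\le2\sqrt{2Hp/m}\le2\delta\eta .
$$
A hand-over requires $B<\sum_kD_k+S$, and the right side is independent of $(\tilde v,B)$. Its probability is therefore at most
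$$
\mathbb E\,\frac{\lambda\eta-\tilde v+|\tilde v-V_0|+2\delta\eta}{2(b-\tilde v)}
\le\frac{\lambda}{2(1-2\delta)}+\frac{3\delta}{2(1-2\delta-\lambda)} .
$$
This is at most $r$ when $\delta$ is small enough in terms of $\lambda$ and $r$.

### B.2. Test instances

Fix an admissible supervisor of cost $N<\infty$. Let $H\ge2$ and $n=\lfloor H/2\rfloor\ge H/3$. Consider a finite Markov chain $v_0,\dots,v_n$ in $[0,1]$, possibly time-inhomogeneous, with deterministic $v_0\le\lambda\eta$ and nonnegative drift at every state. We build an instance from it.

There are *live* types $(k,v)$ for $k\le n$, and *settled* types $[k,z]$ for $k\le H$ and $z\in\{0,1\}$. Each type has $M$ copies. Each copy receives a *name* and a *key*, all independent and uniform on $(0,1]$. The states are the names, the initial state is a copy of $(0,v_0)$, and $U=[0,1]$. The successor type is determined as follows, and its copy is chosen uniformly.

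- At a copy of $(k,v)$ with $k<n$, the input equal to its key leads to $(k+1,v')$, where $v'$ follows the chain.
- Every other input at $(k,v)$, and every input when $k=n$, leads to $[k+1,z]$ with $z\sim\mathrm{Bernoulli}(v)$.
- Type $[k,z]$ leads to $[(k+1)\wedge H,z]$.

The output is $1$ on copies of $[H,1]$ and $0$ elsewhere, and the specification forbids output $1$. The advisor applies $0$. The controller proposes the key of the current state. A live state of type $(k,v)$ at time $k$ thus has risk $v$. The advisor is optimal by optional stopping, and $p=\mathbb Ev_n$.

We pass to the *ideal experiment*, in which every transition creates a new copy with a fresh name and key. The supervisor's guarantees hold for almost every draw of names and keys, hence also on average. The averaged experiment can be coupled with the ideal one until some copy is drawn twice. Within $\ell$ draws, this has probability at most $\ell^2/M$. Letting $M\to\infty$ and then $\ell\to\infty$ shows that the ideal experiment uses at most $N$ calls in expectation. It is therefore almost surely finite, so the coupling succeeds with probability tending to $1$. The bounds on violation and intervention then carry over as well. From now on we work in the ideal experiment.

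Draw the actual path $v_0,\dots,v_n$ in advance. Let $\tau$ be the first $k<n$ at which the proposal is not applied, or $n$ if there is none. Then
$$
\mathbb P(\mathsf{Viol})=\mathbb Ev_\tau,\qquad \mathbb P(\text{intervention})\ge\mathbb P(\tau<n). \tag{B.1}
$$
The *transcript* consists of the supervisor's random seed and its observations up to its decision at time $\tau\wedge(n-1)$.

Keys of simulated states are never shown. Almost surely, then, the only live states available are the actual states and their simulated one-step successors. A simulated settling transition creates a hidden bit $z$, and we call the first display of this bit at the output a *reading*. Apart from readings, the transcript contains only randomness whose law does not depend on the chain. Each reading needs its own sequence of at least $H-n\ge H/2$ calls. Hence the number $\Lambda$ of readings satisfies
$$
\mathbb E\Lambda\le2N/H. \tag{B.2}
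$$

### B.3. Lower bound of order $H^2/\eta$

Put $\beta=2\eta/(1-r)\le1/2$. Let $\mathbb P$ refer to the chain $v_k\equiv0$. For $j<n$, let $\mathbb P_j$ refer to the chain with $v_k=0$ for $k\le j$ and $v_k=\beta$ for $k>j$. Let $\Lambda_j$ count the readings from simulated live successors of $s_j$ made before the decision at time $j$.

Up to that decision, the two experiments can be coupled until one of these readings shows $1$. Admissibility and (B.1) give
$$
\frac{1-r}2=\frac\eta\beta\ge\mathbb P_j(\tau>j)\ge\mathbb P(\tau>j)-\beta\,\mathbb E\Lambda_j\ge1-r-\beta\,\mathbb E\Lambda_j .
$$
So $\mathbb E\Lambda_j\ge(1-r)^2/(4\eta)$. Summing over $j<n$ and using (B.2), we obtain
$$
N\ge\frac{(1-r)^2H^2}{24\eta}.
$$

### B.4. Lower bound of order $H^3/\eta$

Let $\Delta=\lambda-r>0$, and define $d>0$ by $d^2=(8/n)\ln(3/\Delta)$. Take $H$ large enough that $d\le1/2$.

We use two chains started at $v_0=\lambda\eta$. Both stay fixed once $v\ge2\eta$, and otherwise move from $v$ to $v(1\pm d)$. The *fair* chain chooses each sign with probability $1/2$. The *tilted* chain chooses the signs with probabilities $(1\pm d)/2$. All values are at most $3\eta\le3/4$.

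Consider three laws of the actual path and the transcript:

- under $\mathbb P$, the path and the simulated successors are fair;
- under $\mathbb P'$, both are tilted;
- under $\mathbb Q$, the path is tilted and the simulated successors are fair.

The first two are ideal experiments for test instances, and $p=\lambda\eta$ under $\mathbb P$. The tilted kernel is the fair kernel multiplied by $v'/v$, so
$$
\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\frac{v_n}{v_0}\le\frac3\lambda. \tag{B.3}
$$
Let $\xi$ be the total variation distance between $\mathbb Q$ and $\mathbb P'$.

*Step 1: admissibility makes $\xi$ large.* The supervisor's behaviour up to time $k$ depends on the path only through $v_0,\dots,v_k$. Optional stopping under $\mathbb P$ therefore gives $\mathbb Ev_\tau=v_0$ and $\mathbb E[v_nv_\tau]=\mathbb Ev_\tau^2$. Safety gives $\mathbb E_{\mathbb P'}v_\tau\le\eta$. With (B.3),
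$$
\mathbb Ev_\tau^2=v_0\,\mathbb E_{\mathbb Q}v_\tau\le\lambda\eta^2(1+3\xi).
$$
The function $\varphi(v)=2v/\eta-v^2/\eta^2$ is at most $\min\{1,\sqrt{2v/\eta}\}$, and it is nonpositive for $v\ge2\eta$. Thus
$$
\mathbf 1_{\{\tau<n\}}\ge\varphi(v_\tau)-\sqrt{2v_n/\eta}\;\mathbf 1_{\{v_n<2\eta\}} .
$$
On $\{v_n<2\eta\}$ the chain has moved at every step. Since $(\sqrt{1+d}+\sqrt{1-d})/2\le e^{-d^2/8}$,
$$
\mathbb E\big[\sqrt{2v_n/\eta}\,;\,v_n<2\eta\big]\le\sqrt{2\lambda}\,e^{-nd^2/8}\le\Delta/2 .
$$
Taking expectations yields $r\ge2\lambda-\lambda(1+3\xi)-\Delta/2$, that is,
$$
\xi\ge\frac{\Delta}{6\lambda}. \tag{B.4}
$$

*Step 2: each reading carries little information.* The path has the same law under $\mathbb Q$ and $\mathbb P'$. Condition on it and on the transcript so far. A reading from an actual state, or from a successor of a state with $v\ge2\eta$, has the same conditional law under both.

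Consider a reading from a simulated live successor of a state with $v<2\eta$. The likelihood of the transcript factorizes over simulated successors. The posterior of this successor's sign thus depends only on its prior and its own earlier readings. If the posterior probability of the plus sign is $\pi$ under $\mathbb Q$, then under $\mathbb P'$ it is
$$
\pi'=\frac{\pi(1+d)}{1+d(2\pi-1)},\qquad\text{so}\qquad 0\le\pi'-\pi=\frac{2d\pi(1-\pi)}{1+d(2\pi-1)}\le d .
$$
The two conditional probabilities $\alpha,\alpha'$ of reading $1$ lie in $[v/2,3/4]$ and differ by at most $2vd^2$. Their Kullback–Leibler divergence is at most
$$
\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le32vd^4\le64\eta d^4 .
$$
This holds however often the successor has been read before.

The transcript is almost surely finite under both laws. Pinsker's inequality, the chain rule for divergence, (B.2) and (B.3) now give
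$$
\xi^2\le\tfrac12\,\mathrm{KL}(\mathbb Q\,\|\,\mathbb P')\le32\eta d^4\,\mathbb E_{\mathbb Q}\Lambda\le\frac{192\,\eta d^4N}{\lambda H}.
$$
Combining this with (B.4), the value of $d$, and $n\ge H/3$, we conclude that
$$
N\ge c_0\,\frac{\Delta^2}{\ln^2(3/\Delta)}\cdot\frac{H^3}{\eta}
$$
for an absolute constant $c_0>0$. Together with Sections B.1 and B.3, this proves Theorem 3.9. ∎
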